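# How far can the variance of the histospline be reduced?

Claude

*Autonomous unpublished manuscript*

## Sharp bounds for histogram smoothers that are unchanged by subdividing the bins

**Abstract**

The histospline of Boneva, Kendall and Stefanov (BKS) smooths a histogram while keeping the area of every bin. Saito and Sagae (2021) showed that its asymptotic integrated variance (AIV) is $\frac{3+5\sqrt3}{10}\frac1{nh}$, which is 16.6% above that of the histogram, and that its integrated squared bias is $O(h^6)$. We ask whether this increase is necessary. We consider linear area-preserving smoothers on the real line that use one kernel for all bins and bin widths. Like the histospline, they are required to return the same curve when the bins are subdivided according to that curve.

For smoothers invariant under bisection and trisection, the answer depends on the tails of the kernel. With exponential tails and squared bias $O(h^6)$, the constant $(3+5\sqrt3)/10$ is the minimum, and only the histospline attains it. In contrast, for every $0<\alpha<1$ we construct kernels with tails $O(e^{-|x|^\alpha})$, infinite order, and an AIV constant arbitrarily close to the histogram value 1. If invariance under only one factor is required, the value 1 can be approached with exponential tails at any fixed order.

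We also evaluate an explicit band-limited kernel that is invariant under every factor. Its constant is below 1.164, and hence below that of the histospline.

**Keywords:** histospline, integrated variance, lower bound, refinable function

## 1. Background and aim

BKS [2] introduced the histospline, and Schoenberg [12] developed its spline theory. Lii and Rosenblatt [7] and Wahba [15] obtained convergence rates. Minnotte [9] obtained higher rates from area-preserving splines of higher order. Saito and Sagae [11] identified the BKS and Lii–Rosenblatt estimates and gave the formula

$$\mathrm{AMISE}=\frac{3+5\sqrt3}{10}\,\frac1{nh}+\frac{R(f''')}{30240}\,h^6,\qquad R(g)=\int g^2. \tag{1.1}$$

These works evaluate particular smoothers. They do not say whether another smoother could keep the structural properties of the histospline and have less variance.

We keep two such properties. The first is preservation of bin areas. The second is invariance under subdivision: if we split each bin into $m$ equal parts, give each part the mass assigned to it by the fitted curve, and smooth again, the curve does not change. Thus retabulating an estimate in finer classes does not alter it. Both the histogram and the histospline have this property for every $m$.

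Subdivision invariance makes the kernel a refinable function. Donoho's average-interpolating schemes [4] give non-spline examples for $m=2$. For two factors, the closest earlier work is that of Sun and Zhang [14], who characterize compactly supported doubly refinable distributions in terms of B-splines. Band-limited functions of Meyer's type [8], with spectrum in $[-2/3,2/3]$, lie outside that setting; see also Strang and Zhou [13].

Theorem 1 turns rigidity of the Sun–Zhang kind into a sharp variance bound. A kernel of Meyer's type goes slightly below that bound (Section 5). Our main result, Theorem 3, shows that for two factors a different band-limited construction removes all but an arbitrarily small part of the 16.6% increase. To my knowledge this construction is new.

## 2. Area-preserving smoothers

Let $X_1,\dots,X_n$ be independent with density $f\in L^2(\mathbb R)$. Let $\nu_j$ be the count in the bin $[jh,(j+1)h)$, $j\in\mathbb Z$. A **kernel** is a real function $\varphi\in L^1\cap L^2$ such that

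$$\int_j^{j+1}\varphi(x)\,dx=\delta_{0j}\qquad(j\in\mathbb Z). \tag{2.1}$$

It defines the estimate

$$f_{n,h}(x)=\frac1{nh}\sum_j\nu_j\,\varphi(x/h-j),$$

which has area $\nu_j/n$ over bin $j$. The histogram has $\varphi=1_{[0,1)}$. The BKS kernel is a $C^1$ quadratic spline with integer knots.¹⁾

Write $\mathrm{ISB}=\int(Ef_{n,h}-f)^2$. The integrated variance equals

$$\frac{R(\varphi)}{nh}-\frac{R(Ef_{n,h})}{n}.$$

Hence $\mathrm{AIV}=R(\varphi)/(nh)$ whenever the ISB stays bounded as $h\to0$. By (2.1),

$$R(\varphi)=1+R(\varphi-1_{[0,1)})\ge1. \tag{2.2}$$

We use the following terms.

- The kernel has **order $r$** if $\mathrm{ISB}=O(h^{2r})$ for every density in the Sobolev space $H^r(\mathbb R)$. It has **infinite order** if this holds for every $r$.
- It has **exponential tails** if $|\varphi(x)|\le Ce^{-a|x|}$ for some $a,C>0$.
- For an integer $m\ge2$, it is **$m$-invariant** if

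$$\varphi(x)=\sum_j a_j\varphi(mx-j),\qquad a_j=m\int_{j/m}^{(j+1)/m}\varphi. \tag{2.3}$$

Equation (2.3) is the subdivision property of Section 1. Integers $p,q\ge2$ are called **independent** if $\log p/\log q$ is irrational, as for 2 and 3.

Let $\mathcal Fg(\xi)=\int g(x)e^{-2\pi i\xi x}dx$. Throughout, $\psi=\mathcal F\varphi$ and $s=\mathcal F1_{[0,1)}$, so that

$$|s(\xi)|=\Big|\frac{\sin\pi\xi}{\pi\xi}\Big|,\qquad\sum_k|s(\xi+k)|^2=1.$$

Comparing Fourier coefficients shows that (2.1) is equivalent to

$$\sum_k\psi(\xi+k)\overline{s(\xi+k)}=1\quad\text{a.e.} \tag{2.4}$$

A kernel is $m$-invariant exactly when

$$\psi(m\xi)=A_m(\xi)\psi(\xi) \tag{2.5}$$

for some 1-periodic $A_m$ with absolutely summable Fourier coefficients. Indeed, (2.5) gives an expansion of the form (2.3), and integration over the small bins identifies its coefficients.

## 3. Bounds for the AIV

For $r\ge1$ put

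$$V(r)=\int_0^1\frac{\sum_k|s(\xi+k)|^{2r}}{\big(\sum_k|s(\xi+k)|^{r+1}\big)^2}\,d\xi.$$

**Theorem 1 (lower bound).** Let $p,q$ be independent, and let $\varphi$ be a $p$- and $q$-invariant kernel of order $r\ge1$. Suppose that $\log|\psi|$ is locally integrable, which holds if $\varphi$ has exponential tails. Then

$$R(\varphi)\ge V(r).$$

For odd integers $r$, equality holds exactly for the histospline kernel of degree $r-1$, which satisfies all these assumptions. Moreover, $V(3)=(3+5\sqrt3)/10$.

**Theorem 2 (one factor).** Let $p\ge2$ and $r\ge1$ be integers, and let $\varepsilon>0$. There is a continuous $p$-invariant kernel with exponential tails such that $R(\varphi)<1+\varepsilon$ and $\mathrm{ISB}=o(h^{2r})$ for every density in $H^r$.

**Theorem 3 (two factors).** Let $p,q$ be independent, $0<\alpha<1$ and $\varepsilon>0$. There is a smooth $p$- and $q$-invariant kernel, with $\psi$ compactly supported, such that

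$$\varphi(x)=O(e^{-|x|^\alpha}),\qquad R(\varphi)<1+\varepsilon,$$

and $\mathrm{ISB}=o(h^{2r})$ for every $r>0$ and every density in $H^r$.

Together with (2.2), these theorems give the following.

**Corollary.** Over continuous kernels of order 3, the infimum of $R(\varphi)$ is as in Table 1.

Table 1. Best possible AIV constants

| Required invariance | Exponential tails | Tails $O(e^{-\lvert x\rvert^\alpha})$, $0<\alpha<1$ |
|---|---|---|
| Bisection | 1 | 1 |
| Bisection and trisection | $(3+5\sqrt3)/10$, attained only by BKS | 1 |

The proofs use two lemmas. The first produces kernels from weights on frequencies. The second is a standard calculation for shift-invariant approximation (compare [3]), included for completeness.

**Lemma 1.** Let $w:\mathbb R\to[0,1]$ be even and continuous. Suppose that

$$D(\xi)=\sum_k|s(\xi+k)|^2w(\xi+k)$$

is smooth and positive, and that $\varphi=\mathcal F^{-1}(sw/D)$ is integrable. Then $\varphi$ is a kernel and $R(\varphi)\le\int_0^1D^{-1}$. If $w(m\xi)=B(\xi)w(\xi)$ for a smooth 1-periodic $B$, then $\varphi$ is $m$-invariant.

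**Lemma 2.** Let $\varphi$ be a kernel for which $\sum_k|\psi(\xi+k)|^2$ is bounded. Suppose that, for some $r>0$,

$$|\xi|^{-2r}\sum_{k\ne0}|\psi(\xi+k)|^2\to\kappa<\infty\qquad(\xi\to0).$$

Then every density $f\in H^r$ satisfies

$$h^{-2r}\,\mathrm{ISB}\to\kappa\int|\omega|^{2r}|\mathcal Ff(\omega)|^2d\omega\qquad(h\to0).$$

The boundedness assumption holds for every kernel given by Lemma 1, since the sum is then at most $1/D$.

## 4. Proofs

### 4.1. Proof of Lemmas 1 and 2

In Lemma 1, $\psi=sw/D$ satisfies (2.4) and $\psi(-\xi)=\overline{\psi(\xi)}$. Since $w^2\le w$, we have $\sum_k|\psi(\xi+k)|^2\le1/D(\xi)$. This gives the first two claims. Equation (2.5) holds with

$$A_m(\xi)=\frac{B(\xi)D(\xi)}{D(m\xi)}\cdot\frac1m\sum_{l=0}^{m-1}e^{-2\pi il\xi}.$$

For Lemma 2, let $|\xi|\le1/2$. Let $S,\Psi,G\in\ell^2(\mathbb Z)$ have entries $s(\xi+k)$, $\psi(\xi+k)$ and $\mathcal Ff((\xi+k)/h)$. A subscript $*$ means that the entry $k=0$ is replaced by zero.

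The Fourier series whose coefficients are the bin probabilities equals the inner product $(G,S)$ a.e. Plancherel's theorem therefore gives

$$\mathrm{ISB}=\frac1h\int_{-1/2}^{1/2}\|Q_\xi G\|^2d\xi,\qquad Q_\xi G=G-(G,S)\Psi.$$

The operators $Q_\xi$ are uniformly bounded. Write $G=G_0e_0+G_*$. Since $f\in H^r$,

$$\frac1h\int_{-1/2}^{1/2}\|G_*\|^2d\xi=\int_{|\omega|>1/(2h)}|\mathcal Ff|^2=o(h^{2r}).$$

By (2.4),

$$\|Q_\xi e_0\|^2=|(\Psi_*,S_*)|^2+|s(\xi)|^2\|\Psi_*\|^2\quad\text{a.e.}$$

As $\xi\to0$ we have $\|S_*\|\to0$ and $|s(\xi)|\to1$. So the right side, divided by $|\xi|^{2r}$, is bounded and tends to $\kappa$. Substitute $\xi=h\omega$ in the term containing $G_0$. Dominated convergence and the triangle inequality finish the proof. ∎

### 4.2. Proof of Theorem 1: the lower bound

A kernel has $\psi(0)=1$. If it has exponential tails, $\psi$ is analytic near the real line, so $\log|\psi|$ is locally integrable.

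We first determine the form of $|\psi|$. The argument is an elementary instance of cocycle rigidity for commuting maps, in the spirit of Katok and Spatzier [5].

Put $u=\log|\psi|$ and $T_mg(\xi)=g(m\xi)$. For $m=p,q$, equation (2.5) shows that $u_m=T_mu-u$ is even, 1-periodic and locally integrable. Let $\mu_m$ be its mean. Since $T_p$ and $T_q$ commute,

$$(I-T_p)(u_q-\mu_q)=(I-T_q)(u_p-\mu_p). \tag{4.1}$$

The operator $I-T_p$ is invertible on periodic distributions of mean zero. Its inverse replaces the Fourier coefficients $g_k$, $k\ne0$, by the finite sums $\sum_{j\ge0:\,p^j\mid k}g_{k/p^j}$, which again grow at most polynomially.

Let $U=(I-T_p)^{-1}(u_p-\mu_p)$. This is a real, even, periodic distribution, and (4.1) gives $(I-T_q)U=u_q-\mu_q$. Thus

$$T_m(u+U)-(u+U)=\mu_m\qquad(m=p,q).$$

On $\xi>0$, the derivative of $u+U$ in the variable $\log\xi$ has periods $\log p$ and $\log q$. These generate a dense group, so the derivative is a constant, say $-\gamma$.

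By evenness, $u+\gamma\log|\xi|=\text{const}-U$ on $\mathbb R\setminus\{0\}$. Hence the continuous function $|\xi|^\gamma|\psi(\xi)|$ is 1-periodic off the integers. Equivalently,

$$|\psi(\xi)|=P(\xi)|s(\xi)|^\gamma\qquad(\xi\notin\mathbb Z) \tag{4.2}$$

with $P$ periodic. Since $\psi\in L^2$, we have $\gamma>1/2$.

For $0<|\xi|\le1/2$, (4.2) gives

$$\sum_{k\ne0}|\psi(\xi+k)|^2=|\psi(\xi)|^2|\xi|^{2\gamma}\sum_{k\ne0}|\xi+k|^{-2\gamma}.$$

Lemma 2 applies with exponent $\gamma$ and $\kappa=2\zeta(2\gamma)>0$. The ISB for the normal density therefore has exact order $h^{2\gamma}$, which forces $\gamma\ge r$.

By (2.4) and (4.2),

$$1\le P(\xi)\sum_k|s(\xi+k)|^{\gamma+1}\quad\text{a.e.} \tag{4.3}$$

Consequently

$$R(\varphi)=\int_0^1P(\xi)^2\sum_k|s(\xi+k)|^{2\gamma}\,d\xi\ge V(\gamma).$$

For $\xi\notin\mathbb Z$, the function $\Lambda(t)=\log\sum_k|s(\xi+k)|^t$ is strictly convex on $t>1$. The logarithm of the integrand of $V(\gamma)$ has derivative $2\Lambda'(2\gamma)-2\Lambda'(\gamma+1)$, which is positive for $\gamma>1$. So $V$ is strictly increasing, and $R(\varphi)\ge V(r)$.

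Equality requires $\gamma=r$ and equality in (4.3), so that $\psi\bar s\ge0$ a.e. This determines

$$\psi(\xi)=\frac{s(\xi)|s(\xi)|^{r-1}}{\sum_k|s(\xi+k)|^{r+1}}. \tag{4.4}$$

For odd $r$, the numerator is the transform of a B-spline of degree $r-1$ with integer knots. The denominator is a positive trigonometric polynomial. Thus (4.4) is the histospline kernel, and it has exponential tails. Lemma 1 with $w=|s|^{r-1}$ shows that it is $m$-invariant for every $m$. It has order $r$ by Lemma 2, and $R(\varphi)=V(r)$.

Finally, put $z=2+\cos2\pi\xi$. Poisson summation for the cubic and quintic B-splines gives

$$\sum_k|s(\xi+k)|^4=\frac z3,\qquad\sum_k|s(\xi+k)|^6=\frac{z^2+9z-6}{30}.$$

Since $\int_0^1z^{-1}d\xi=1/\sqrt3$ and $\int_0^1z^{-2}d\xi=2/(3\sqrt3)$,

$$V(3)=\frac3{10}\Big(1+\frac9{\sqrt3}-\frac4{\sqrt3}\Big)=\frac{3+5\sqrt3}{10}.$$

This agrees with (1.1), as does the bias constant $2\zeta(6)/(2\pi)^6=1/30240$. ∎

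### 4.3. Proof of Theorem 2: construction for one factor

Let $K$ be a large multiple of $p$, and set

$$F(y)=\Big(\frac{\sin\pi Ky}{K\sin\pi y}\Big)^2,\qquad b(y)=\prod_{l=1}^{p-1}\big(1-F(y-l/p)\big)^r,\qquad w(\xi)=\prod_{j\ge1}b(\xi/p^j).$$

Here $b$ is a nonconstant even trigonometric polynomial with $0\le b\le1$ and $b(0)=1$. The product converges locally uniformly, and $w(p\xi)=b(\xi)w(\xi)$.

**Variance.** For $|y|\le1/(2p)$ and $1\le l<p$,

$$F(y-l/p)\le p^2K^{-2}\sin^2\pi Ky\le\pi p^2|y|/K.$$

Also $1-w(\xi)\le r\sum_{j,l}F(\xi/p^j-l/p)$. Hence $w\to1$ uniformly on $[-1/2,1/2]$ as $K\to\infty$. The convergence holds at every other non-integer $\xi$ too, because each of the finitely many remaining terms is $O(K^{-2})$.

Since $|s|^2\ge4/\pi^2$ on $[-1/2,1/2]$, we get $D\ge1/3$ for large $K$, and $D\to1$ a.e. So $\int_0^1D^{-1}\to1$.

**Continuity.** Put $\Pi_J(t)=\prod_{i=0}^{J-1}b(p^it)$. Choose $N$ so that $p^N$ exceeds the number of solutions of $b=1$ in $[0,1)$. Then

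$$\rho=\max_t\,p^{-N}\sum_{l=0}^{p^N-1}b\big((t+l)/p^N\big)<1.$$

From $\Pi_{J+N}(t)\le b(t)\Pi_J(p^Nt)$ we obtain $\int_0^1\Pi_{J+N}\le\rho\int_0^1\Pi_J$. Since $w(\xi)\le\Pi_J(\xi/p^J)$,

$$\int_{p^{J-1}\le|\xi|\le p^J}|s|w\le\frac{2p}\pi\int_0^1\Pi_J.$$

The right side decays geometrically in $J$. Thus $sw\in L^1$, and $g=\mathcal F^{-1}(sw)$ is continuous.

**Tails.** The factor $b(\xi/p^j)$ is the transform of a measure supported in $|x|\le p^{-j}\deg b$. The partial products of $sw$ converge in $L^2$, so $g$ has compact support.

The Fourier coefficients of $D$ are the bin integrals of $g$. Hence $D$ is a positive trigonometric polynomial, and the coefficients of $1/D$ decay exponentially. It follows that $\varphi=\mathcal F^{-1}(sw/D)$ is continuous and has exponential tails. Lemma 1 now applies.

**Bias.** Let $k\ne0$, and let $p^{j-1}$ be the largest power of $p$ dividing $k$. Then

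$$w(\xi+k)\le b\big((\xi+k)/p^j\big)\le C|\xi|^{2r},$$

with $C$ independent of $k$. Lemma 2 applies with $\kappa=0$. ∎

### 4.4. Proof of Theorem 3: construction for two factors

We need a smooth compactly supported weight $w$ that satisfies the scaling relation of Lemma 1 for both factors and equals 1 on most of a long interval.

In each coset $\theta+\mathbb Z$ we group the frequencies into bands of logarithmic length $L$ and give weight only to the lowest occupied band. The band edges can be made to scale correctly outside a small exceptional set. Near that set we gradually narrow the weighted part of each band until it disappears. Step 1 shows why this narrowing is compatible with exact invariance.

Fix an integer $K\ge2$ and numbers $L\ge2$ and $\varepsilon_1>0$. Throughout, $m\in\{p,q\}$, and $\langle\xi\rangle$ is the distance from $\xi$ to $\mathbb Z$. Measures of periodic sets are taken over one period.

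Fix $\beta\in(\alpha,1)$, and let $\mathcal G$ be the Gevrey class of order $1/\beta$. We use the following standard facts [6, 10].

- $\mathcal G$ contains the analytic functions and is closed under sums, products, composition, and division by nonvanishing functions.
- A compactly supported member of $\mathcal G$ has inverse Fourier transform $O(e^{-a|x|^\beta})$ for some $a>0$.
- There is a nondecreasing $\sigma\in\mathcal G$ with $\sigma=0$ on $(-\infty,0]$, $\sigma>0$ on $(0,\infty)$, and $\sigma(1-t)=1-\sigma(t)$.

**Step 1. An equivalence relation with bounded classes.** Let

$$H=\{\xi\ge1/5:\ \xi\le e^L\langle\xi\rangle\}.$$

This is a finite union of compact intervals in $[1/5,e^L/2]$. Since $\langle m\xi\rangle\le m\langle\xi\rangle$,

$$m\xi\in H\ \text{ and }\ \xi\ge1/5\quad\Longrightarrow\quad\xi\in H. \tag{4.5}$$

*Link* $\xi$ with $m\xi$ when both lie in $H$. Also link $\xi$ with $1-\xi$ when $|\xi-1/2|\le\eta$. The links generate an equivalence relation on $(0,\infty)$.

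*Claim.* There are $\eta\in(0,1/6)$ and $N$ such that every class has at most $N$ points.

First ignore the reflection links. Let $1\le z<1+e^{-L}$. For every integer $M\ge1$,

$$\langle Mz\rangle\le M(z-1)<e^{-L}Mz,$$

so $Mz\notin H$. It follows that $zp^{-1}q^j$ and $zq^j$ are not linked for any $j\in\mathbb Z$. For $j\ge0$ the second point is outside $H$. For $j\le-1$ the first is at most $z/6<1/5$.

Since $\log p/\log q$ is irrational, there is $N_0$ with the following property. For every $\xi>0$, any $N_0$ consecutive integers include an $i$ such that $\xi p^iq^j\in[1,1+e^{-L})$ for some $j$. Along a chain of links starting at $\xi$, the exponent of $p$ cannot pass between this $i$ and $i-1$.

So every point $\xi p^iq^j$ of the class of $\xi$ has $|i|\le N_0$. A class with more than one point lies in $[1/5,e^L/2]$, which then bounds $|j|$. The ratios of equivalent points therefore lie in one finite set $\Gamma$.

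Choose $\eta$ so small that no ratio of two points of $[1/2-\eta,1/2+\eta]$ lies in $\Gamma\setminus\{1\}$. Each class then meets this interval at most once, so the reflection links merge classes at most in pairs. The claim holds with $N=2|\Gamma|$.

Put $\delta=\eta/(2N+1)$.

**Step 2. Position and width of the bands.** We construct a step function $\tau$, a closed set $E$, and a continuous function $c_0:\mathbb R\to[-1,L-1]$. All three are even and 1-periodic, and they satisfy the following.

(a) $E$ contains the jumps of $\tau$ and neighbourhoods of $0$ and $1/2$.

(b) $\tau(m\theta)=\tau(\theta)+\log m$ for $\theta\notin E$.

(c) $c_0=-1$ on $E$, and $|c_0(m\theta)-c_0(\theta)|\le\delta$ for all $\theta$.

(d) $c_0=L-1$ outside a set of measure at most $\varepsilon_1$.

We use the Rokhlin lemma of Avila and Candela [1] in the following form.

> Let $S_1,S_2$ be commuting measure-preserving maps of a standard probability space. Suppose that the maps $S_1^iS_2^j$ ($i,j\ge0$) for distinct pairs $(i,j)$ agree only on null sets. Then, for every $J\ge1$ and $\varepsilon'>0$, there is a measurable set $B$ whose preimages $(S_1^iS_2^j)^{-1}B$, $0\le i,j<J$, are disjoint and have total measure at least $1-\varepsilon'$.

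Apply it to multiplication by $p$ and $q$ on $\mathbb R/\mathbb Z$ with $\theta$ and $-\theta$ identified. Set $\tau=-i\log p-j\log q$ on the preimage with index $(i,j)$, and $\tau=0$ elsewhere. The two identities in (b) then fail on a set of measure at most $\varepsilon'+2/J$.

Since $\tau$ takes finitely many values, changing it on a set of measure at most $\varepsilon'$ makes it a step function. The failure set becomes a finite union of intervals of measure at most $4\varepsilon'+2/J$. Enlarging it slightly gives a set $E$ that satisfies (a) and (b). The measure of $E$ can be made as small as we wish.

Choose an even periodic continuous $v_0$ with $1_E\le v_0\le1$ and $|\{v_0>0\}|\le2|E|$. The *neighbours* of $\theta$ modulo 1 are $\theta$ itself, the points $m\theta$, and the points $(\theta+l)/m$ for $0\le l<m$. This relation is symmetric.

Let $v_{j+1}(\theta)$ be the maximum of $v_j$ over the neighbours of $\theta$. These functions are even, periodic and continuous, and

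$$|\{v_{j+1}>0\}|\le(3+p+q)\,|\{v_j>0\}|.$$

With $M=\lceil L/\delta\rceil$, put

$$c_0=L-1-\frac LM\sum_{j=0}^{M-1}v_j.$$

For neighbours $\theta,\theta'$ we have $v_j(\theta')\le v_{j+1}(\theta)$, so the two sums differ by at most 1. This gives (c). Since $M$ does not depend on $E$, (d) holds once $|E|$ is small enough.

**Step 3. Making the width constant along links.** The link maps $\xi\mapsto m\xi$ and $\xi\mapsto1-\xi$ are affine and are defined on finitely many compact intervals.

Choose a set $Z\subset(0,\infty)$, accumulating exactly at $0$ and $\infty$, that contains the endpoints of these intervals. Take it so dense that $c_0$ varies by at most $\delta$ between consecutive points. By Step 1, adding finitely many points makes $Z$ a union of classes. Each link map then sends every gap of $Z$ within its domain onto a gap of $Z$.

For $x\in Z$, let $c(x)$ be the minimum of $c_0$ over the class of $x$. Between consecutive points $x<y$ of $Z$, put

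$$c(\xi)=c(x)+\big(c(y)-c(x)\big)\,\sigma\Big(\frac{\xi-x}{y-x}\Big).$$

Extend $c$ evenly. Then $c$ is locally in $\mathcal G$ away from 0, and it takes equal values at linked points. For reflection links this uses the symmetry of $\sigma$.

Across any link, $c_0$ changes by at most $\delta$. Hence $|c-c_0|\le N\delta$. In particular $c<L-1/2$, and

$$|c(\xi)-c(\xi')|\le\eta\quad\text{if }\ \xi'-\xi\in\mathbb Z\ \text{ or }\ \xi'-m\xi\in\mathbb Z. \tag{4.6}$$

If $0<|\theta|<1/2$ and $\xi=\theta+k$ with $k\ne0$, then

$$c(\xi)-c(\theta)<\log|\xi/\theta|. \tag{4.7}$$

Indeed, if $|\xi|\le1/2+\eta$, then $|\xi|=1-|\theta|$ is linked with $|\theta|$, and the left side is 0. Otherwise the right side exceeds $\log(1+2\eta)>\eta$, and (4.6) applies.

**Step 4. The weight.** Fix $t\in[0,L)$, to be chosen in Step 6. For $0<|\theta|<1/2$, let $d(\theta)\in(0,L]$ be congruent to $\log|\theta|-\tau(\theta)-t$ modulo $L$. For $\xi\in\theta+\mathbb Z$ put

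$$d(\xi)=d(\theta)+\log|\xi/\theta|,\qquad g(\xi)=\frac{\sigma(c(\xi)-d(\xi))}{\sigma(d(\xi))}.$$

By (4.7), $0\le g(\xi)\le g(\theta)$. Also $g(\xi)=0$ if $d(\xi)\ge L-1/2$ or $c_0(\xi)<-1/2$. Set $g=0$ on $\frac12\mathbb Z$.

Choose $\eta_1\in(0,1/6)$ with $[1/2-\eta_1,1/2+\eta_1]\subset E$, and define

$$w(\xi)=\begin{cases}\sigma\big((1/2+\eta_1-|\xi|)/\eta_1\big),&|\xi|\le1/2+\eta_1,\\ g(\xi)/g(\theta),&|\xi|>1/2+\eta_1\text{ and }g(\xi)>0,\\ 0,&\text{otherwise.}\end{cases}$$

Then $w$ is even, $0\le w\le1$, $w=1$ on $[-1/2,1/2]$, and $w=0$ for $|\xi|\ge e^L/2$.

We check that $w\in\mathcal G$. On the open set $\{c_0<-1/2\}$, which contains $E$, the first formula is valid throughout. It remains to consider a point $\xi_0=\theta_0+k\notin E$ with $k\ne0$.

Near $\theta_0$ the function $\tau$ is constant. Let $\tilde d(\theta)$ be the analytic branch of $d(\theta)$ modulo $L$ with $\tilde d(\theta_0)\in[0,L)$. Put $\tilde d(\xi)=\tilde d(\theta)+\log|\xi/\theta|$, which is positive at $\xi_0$.

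If $c(\xi_0)<\tilde d(\xi_0)$, then $w$ vanishes near $\xi_0$. Otherwise (4.7) gives $c(\theta_0)>\tilde d(\theta_0)$, and near $\xi_0$

$$w(\xi)=\frac{\sigma(\tilde d(\theta))\;\sigma(c(\xi)-\tilde d(\xi))}{\sigma(\tilde d(\xi))\;\sigma(c(\theta)-\tilde d(\theta))},$$

with nonzero denominator. This formula is also correct at nearby points where $\tilde d(\theta)\le0$. There $d=\tilde d+L$, and both sides vanish. Hence $w\in\mathcal G$.

**Step 5. Exact invariance.** We prove that

$$w(m\xi)=w(m\theta)\,w(\xi)\qquad(|\theta|\le1/2,\ \xi\in\theta+\mathbb Z). \tag{4.8}$$

This is trivial for $\xi=\theta$, so assume $\xi\ne\theta$. Then $|\xi|\ge1/2$.

*Case 1: $\theta\in E$ or $m\theta\in E$.* By (c), $g$ vanishes on both $\theta+\mathbb Z$ and $m\theta+\mathbb Z$. On these cosets, $w$ therefore vanishes outside $(-2/3,2/3)$. In particular $w(m\xi)=0$. If $w(\xi)\ne0$, then $|\theta|>1/3$, so $w(m\theta)=0$. Both sides of (4.8) are zero.

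In the remaining cases neither $\theta$ nor $m\theta$ lies in $E$. By (b),

$$\Delta:=d(m\xi)-d(\xi)=d(m\theta)-d(\theta)\in L\mathbb Z.$$

Since $d(m\theta)>0$ and $d(\theta)\le L$, we have $\Delta\ge0$.

*Case 2: $\Delta\ge L$.* Then $d(m\theta)>L$ and $d(m\xi)>L$. Both points lie outside $[-1/2,1/2]$, and $w(m\theta)=w(m\xi)=0$.

*Case 3: $\Delta=0$.* If $d(\xi)\ge L$, then $w(\xi)=w(m\xi)=0$. Otherwise $d(m\xi)<L$, which implies $|m\xi|\in H$. By (4.5), $|\xi|$ and $|m\xi|$ are linked, so $g(m\xi)=g(\xi)$. If this value is zero, (4.8) holds.

Suppose it is positive, so that $c(\xi)>d(\xi)$. We claim that $g(m\theta)=g(\theta)$.

- If $|\theta|\ge1/5$, then $|m\theta|\in H$, because $|m\theta|\le|m\xi|$ and $\langle m\theta\rangle=\langle m\xi\rangle$. So $|\theta|$ and $|m\theta|$ are linked, and the claim follows.
- If $|\theta|<1/5$, then $d(\xi)-d(\theta)>\log4$. By (4.6), both $c(\theta)-d(\theta)$ and $c(m\theta)-d(m\theta)$ exceed $\log4-\eta>1$. Both numerators in the definition of $g$ equal 1, and the denominators agree.

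Let $\theta'\in(-1/2,1/2)$ be congruent to $m\theta$ modulo 1. Then

$$w(m\xi)=\frac{g(\xi)}{g(\theta')},\qquad w(m\theta)=\frac{g(\theta)}{g(\theta')},\qquad w(\xi)=\frac{g(\xi)}{g(\theta)},$$

which proves (4.8).

By Case 1, $w(m\theta)$ vanishes near $\theta=\pm1/2$. Its periodic extension from $[-1/2,1/2]$ is therefore smooth and serves as $B$ in Lemma 1.

**Step 6. Tails, bias and variance.** We have $D\in\mathcal G$ and $D\ge4/\pi^2$. Thus $\psi=sw/D$ is a compactly supported member of $\mathcal G$, and $\varphi(x)=O(e^{-|x|^\alpha})$. By Lemma 1, $\varphi$ is a $p$- and $q$-invariant kernel.

Since $E$ contains a neighbourhood of 0, we have $\psi(\theta+k)=0$ for all $k\ne0$ when $|\theta|$ is small. Lemma 2 applies with $\kappa=0$ for every $r$.

Call $\theta\in(-1/2,1/2)$ *good* if $c_0(\theta)=L-1$ and

$$1\le d(\theta)\le L-3-\log\frac{K+1}{|\theta|}. \tag{4.9}$$

For good $\theta$ and $|k|\le K$, we have $1\le d(\theta+k)\le L-3$ and $c(\theta+k)\ge L-2$. Hence $g(\theta+k)=w(\theta+k)=1$, and

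$$D(\theta)\ge\sum_{|k|\le K}|s(\theta+k)|^2\ge1-1/K.$$

For fixed $\theta$, the proportion of $t\in[0,L)$ for which (4.9) fails is at most $\{4+\log((K+1)/|\theta|)\}/L$. Integrating over $\theta$, we find a $t$ for which (4.9) fails on a set of measure at most $\{5+\log(2K+2)\}/L$. For this $t$, (d) and Lemma 1 give

$$R(\varphi)\le\frac1{1-1/K}+\frac{\pi^2}4\Big(\varepsilon_1+\frac{5+\log(2K+2)}L\Big).$$

Taking $K$ large, and then $L$ large and $\varepsilon_1$ small, makes this less than $1+\varepsilon$. ∎

## 5. Numerical evaluation of an explicit kernel

A kernel of Meyer's type gives a small improvement for all factors at once. Let $0<\epsilon<1/6$. Take an even $w\in\mathcal G$ with $0\le w\le1$, equal to 1 for $|\xi|\le2/3-\epsilon$ and to 0 for $|\xi|\ge2/3$.

The argument of Case 1 proves (4.8) for every $m\ge2$. By Lemmas 1 and 2, the resulting kernel is invariant under every factor and has infinite order. Its tails are $O(e^{-|x|^\alpha})$.

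As $\epsilon\to0$, the bound $\int_0^1D^{-1}$ tends to $I_1+I_2$, where

$$I_1=2\int_0^{1/3}\frac{d\xi}{|s(\xi)|^2}=\frac23+\frac43\sum_{j\ge1}\frac{2j-1}{2j+1}\,\frac{\zeta(2j)}{9^j},$$

$$I_2=2\int_{1/3}^{1/2}\frac{d\xi}{|s(\xi)|^2+|s(\xi-1)|^2}=\frac{\pi^2}8\int_0^{1/3}\frac{(1-v^2)^2\,dv}{(1+v^2)\cos^2(\pi v/2)}.$$

The first four terms of the series sum to less than $0.070057$, and the rest to less than $\sum_{j\ge5}9^{-j}$. Thus $I_1<0.76011$.

Put $a=\pi^2/4-2$. For $0\le v\le1/3$, the product formula for the cosine gives

$$\frac{(1-v^2)^2}{\cos^2(\pi v/2)}=\prod_{j=3,5,\dots}\Big(1-\frac{v^2}{j^2}\Big)^{-2}\le\frac1{1-av^2}\le1+av^2+0.24v^4.$$

The integrals $J_i=\int_0^{1/3}v^i(1+v^2)^{-1}dv$ are $J_0=\arctan\frac13$, $J_2=\frac13-J_0$ and $J_4=\frac1{81}-J_2$. Hence

$$I_2\le\frac{\pi^2}8(J_0+aJ_2+0.24J_4)<0.40386.$$

For small $\epsilon$ we conclude that

$$R(\varphi)<1.164<1.1660\ldots=\frac{3+5\sqrt3}{10}.$$

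This kernel improves both terms of (1.1).

## 6. Conclusion and discussion

We determined how far the AIV constant of Saito and Sagae can be reduced among area-preserving kernels of order 3 that are invariant under bisection and trisection. With exponential tails it cannot be reduced, and it characterizes the histospline. With tails $O(e^{-|x|^\alpha})$ for any $0<\alpha<1$, its infimum is the histogram value 1, and the bias can have infinite order. By (2.2), Theorem 3 also says that $1_{[0,1)}$ is an $L^2$ limit of Schwartz functions that are both 2- and 3-refinable.

The bias statements concern a fixed kernel and a fixed density as $h\to0$. They are not uniform in $\varepsilon$, and we make no claim that the kernels of Theorems 2 and 3 perform better at moderate sample sizes.

Step 1 of Section 4.4 uses the fact that there are only two factors. If invariance is required under every factor, Theorem 1 still gives the exact minimum for exponential tails. For tails $O(e^{-|x|^\alpha})$, we have shown only that the infimum lies in $[1,1.164)$. Its value remains open.

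## Note

1) "Cubic" in [11] refers to the spline that interpolates the cumulative frequencies. The density estimate is its derivative. We work on the whole line, so no boundary conditions arise. Like the histospline, the estimates considered here may take negative values.
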